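# Why Variational Autoencoders Orthogonalize (in Three Steps)

Claude

*Autonomous unpublished manuscript*

## Abstract

A Variational Autoencoder (VAE) with a diagonal posterior favors decoders whose Jacobians have orthogonal columns. Rolínek, Zietlow and Martius explained this through an optimization problem over latent rotations and noise variances, whose local minima are all global and all have orthogonal Jacobian columns. Their proof combines the AM–GM and Hadamard inequalities, their equality cases, and a local improvement lemma for each. We prove the full theorem in three short steps. At a local minimum, all latent coordinates contribute equally to the error. Two non-orthogonal columns would let us break this balance at no cost. Finally, one application of AM–GM shows that balanced, orthogonal configurations are globally optimal. The argument needs neither Hadamard's inequality nor a rank assumption, and it also works without the logarithm in the objective.

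## 1. Introduction

The prior of a VAE [1] is invariant under rotations, yet trained models prefer particular latent axes. Rolínek, Zietlow and Martius [2] traced this preference to the diagonal covariance of the encoder. Their main result, Theorem 2 of [2], concerns the part of the reconstruction error caused by latent noise. Minimizing it under a fixed KL budget makes the decoder locally orthogonal, and there are no spurious local minima along the way.

The original proof treats these two claims separately. It first identifies the global minima as the equality cases of a chain of inequalities. It then returns to each inequality and shows that any slack can be reduced by a small perturbation. This takes five lemmas and two propositions, and the planar case of the last lemma is left for the reader to verify.

In this paper, we determine the *local* minima directly, which settles both claims at once. The simplification comes from asking less of a perturbation. A rotation does not have to decrease anything. It is enough that it does not increase the loss and that it destroys a property shared by all local minima.

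## 2. Background

### 2.1. The linearized VAE

For each sample $i=1,\dots,N$, the encoder outputs $\mu_i+\varepsilon_i\in\mathbb R^d$, where

$$\varepsilon_i\sim\mathcal N\big(0,\operatorname{diag}(\sigma_{i1}^2,\dots,\sigma_{id}^2)\big).$$

Let $J_i=U_i\Sigma_iV_i^\top\in\mathbb R^{n\times d}$ be the decoder Jacobian at $\mu_i$, written in its singular value decomposition. The two losses studied in [2] are the linearized stochastic reconstruction loss and the KL loss of the *polarized regime*:

$$\ell_i=\mathbb E\|J_i\varepsilon_i\|^2,\qquad L^i_{\approx\mathrm{KL}}=\frac12\sum_{j=1}^d\big(\mu_{ij}^2-\log\sigma_{ij}^2-1\big).$$

As in the proof in [2], only the $d$ active latent coordinates take part. Passive coordinates enter neither loss, and their Jacobian columns are zero, hence orthogonal to all others.

The factor $A_i=U_i\Sigma_i$ is held fixed, while $V_i$ ranges over the orthogonal group $O(d)$. The mean $\mu_i$ rotates together with $V_i$, so $\|\mu_i\|$ is fixed too. The problem posed in [2] is

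$$\min_{V_i\in O(d),\ \sigma_{ij}>0}\ F=\sum_{i=1}^N\log\ell_i\qquad\text{subject to}\qquad\sum_{i=1}^N L^i_{\approx\mathrm{KL}}=C. \tag{1}$$

We assume only that each $A_i\ne0$, which is needed for $F$ to be defined.

### 2.2. Related work

The closest work is [2] itself, which contains the only earlier proof of this theorem known to us. Both perturbations used below, rescaling two variances and rotating in a coordinate plane, appear in its Lemmas 4 and 5. There, the rotation serves to strictly reduce the gap in Hadamard's inequality.

Neighboring results concern other objectives. For affine decoders, Dai et al. [3] obtain orthogonality from Hadamard's inequality and show that all local minima are global. Lucas et al. [4] rule out additional local optima of the linear VAE by a strictly improving rotation. Zietlow et al. [5] partly reuse the arguments of [2] to identify the PCA directions. Kumar and Poole [6] and Reizinger et al. [7] relate the posterior covariance to the Jacobian of nonlinear decoders.

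The individual ingredients of our proof are known. Plane rotations go back to Jacobi. Bao et al. [8] use them to force orthogonality under a weighted sum of squared norms whose weights are fixed and distinct. Equal error per coordinate is the classical bit allocation rule of transform coding, where the optimality of decorrelating transforms parallels the orthogonality claim [9, 10]. Moving to a neighboring local minimum and applying first-order conditions there is a device used by Laurent and von Brecht [11] for deep linear networks. Our contribution is to combine these ideas into a short proof for problem (1).

## 3. Results

### 3.1. Reformulating the problem

Let $c_{i1},\dots,c_{id}$ be the columns of $J_i=A_iV_i^\top$. The coordinates of $\varepsilon_i$ are centered and uncorrelated, so

$$\ell_i=\sum_{j=1}^d w_{ij},\qquad w_{ij}=\sigma_{ij}^2\|c_{ij}\|^2. \tag{2}$$

We call $w_{ij}$ the *error share* of coordinate $j$. Since the norms $\|\mu_i\|$ are fixed, the constraint in (1) says exactly that

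$$\prod_{i,j}\sigma_{ij}^2=K \tag{3}$$

for a constant $K>0$.

### 3.2. The main result

**Theorem 1** (Rolínek, Zietlow and Martius [2, Theorem 2]). *In problem (1):*

*(a) A local minimizer is always a global minimizer.*

*(b) At a global minimizer, each $J_i$ has pairwise orthogonal columns.*

The complete proof is in Suppl. A.1. It rests on one observation:

> **If two columns are not orthogonal, their error shares can be pulled apart without increasing the loss.**

The proof also recovers the explicit description of the minima given in [2].

**Corollary 1.** *The minimizers of (1) are exactly the feasible points at which, for every $i$, the columns of $J_i$ are orthogonal and $w_{i1}=\dots=w_{id}$. They exist if and only if every $A_i$ has rank $d$.*

The logarithm in (1) is not part of the VAE loss, and [2, Corollary 1] removes it for a single sample. Our argument removes it for any number of samples.

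**Corollary 2.** *Both parts of Theorem 1 remain true when $F$ is replaced by $\sum_i\ell_i$.*

## 4. Proof outline

This section illustrates the argument on an example, and the proof does not depend on it. Take one sample, $K=1$, and a decoder with columns $(2,1,0)^\top$ and $(1,2,0)^\top$. Rotating the columns by an angle $\theta$ and choosing the variances $t$ and $1/t$ gives

$$\ell=t\,(5+\delta)+\frac{5-\delta}{t},\qquad\delta=4\sin2\theta.$$

### 4.1. Balancing the shares

The derivative in $t$ vanishes exactly when the two summands are equal. Hence a local minimum has equal error shares.

Stationarity alone does not give orthogonality. At $(t,\theta)=(1,0)$ both partial derivatives vanish, although the columns have inner product $4$. The loss there is $10$, whereas $(t,\theta)=(1/3,\pi/4)$ achieves $6$. Any proof has to exclude such saddle points.

### 4.2. Breaking the balance at no cost

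A rotation moves an amount $\delta$ of squared length from one column to the other. Moving it toward a column with no larger variance cannot raise the loss. In the example, the loss stays at $10$ along the whole line $t=1$.

If $(1,0)$ were a local minimum, then $(1,\theta)$ would therefore be one too for small $\theta\ne0$. But its shares $5+\delta$ and $5-\delta$ differ, so it is not. The same reasoning applies to any two non-orthogonal columns, whether or not their variances coincide.

## 5. Discussion

The orthogonality theorem of [2] follows from two one-variable derivatives and one use of AM–GM. Hadamard's inequality, its extension to rectangular matrices, the characterization of equality cases and both local improvement lemmas are no longer needed.

The proof also shows where the diagonal posterior matters. It makes the loss a weighted sum of squared column lengths, and rotations trade these lengths to first order unless the columns are orthogonal.

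The modeling assumptions remain those of [2]: the decoder is linearized, the regime is polarized, and each sample has its own rotation.

---

# Supplementary Material

## A. Proofs

### A.1. Proof of Theorem 1

**Proof strategy.** Steps 1 and 2 describe an arbitrary local minimizer and yield part (b). Step 3 yields part (a). In the first two steps, we vary a single sample and drop its index $i$. Note that $F$ is strictly increasing in that sample's loss $\ell=\sum_j w_j$.

**Step 1: At a local minimizer, $w_1=\dots=w_d$.**

For $j\neq k$ and $t>0$, replace $(\sigma_j^2,\sigma_k^2)$ by $(t\sigma_j^2,\sigma_k^2/t)$. This preserves (3) and turns $w_j+w_k$ into $tw_j+w_k/t$. The derivative at $t=1$ must vanish, so $w_j=w_k$.

**Step 2: At a local minimizer, the columns are orthogonal.**

Let the point $P$ minimize $F$ on an open neighborhood $\Omega$ of $P$ in the feasible set. Suppose that $c_j^\top c_k\ne0$ for some $j\neq k$, labeled so that $\sigma_j\le\sigma_k$. Multiplying $V^\top$ on the right by a plane rotation preserves feasibility and replaces these two columns by

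$$c_j\cos\theta+c_k\sin\theta\qquad\text{and}\qquad-c_j\sin\theta+c_k\cos\theta.$$

The sum of their squared lengths does not depend on $\theta$, and the first squared length has derivative $2c_j^\top c_k\neq0$ at $\theta=0$. So a small $\theta$ of suitable sign gives a point $P'\in\Omega$ at which $\|c_j\|^2$ has gained some $\delta>0$ and $\|c_k\|^2$ has lost $\delta$. By (2), the loss $\ell$ changes by

$$(\sigma_j^2-\sigma_k^2)\,\delta\le0.$$

Thus $P'$ also minimizes $F$ on the open set $\Omega$, and Step 1 gives $w_j=w_k$ at both $P$ and $P'$. This is impossible, since $w_j$ has increased and $w_k$ has decreased.

Global minimizers are local minimizers, so (b) is proved.

**Step 3: A local minimizer is global.**

At any feasible point, let $M_i$ be the Gram matrix of the vectors $\sigma_{i1}c_{i1},\dots,\sigma_{id}c_{id}$. Since $J_i^\top J_i=V_iA_i^\top A_iV_i^\top$, we have

$$\operatorname{tr}M_i=\ell_i,\qquad\det M_i=\det(A_i^\top A_i)\prod_j\sigma_{ij}^2.$$

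The eigenvalues of $M_i$ are nonnegative, so their arithmetic mean is at least their geometric mean. That is, $(\ell_i/d)^d\ge\det M_i$. Multiplying over $i$ and using (3),

$$d^{-Nd}e^{dF}=\prod_i\Big(\frac{\ell_i}{d}\Big)^{d}\ \ge\ \prod_i\det M_i=K\prod_i\det(A_i^\top A_i). \tag{4}$$

The right-hand side is the same at all feasible points. At a local minimizer, Steps 1 and 2 make every $M_i$ a multiple of the identity, so (4) is an equality. Hence no feasible point has a smaller value of $F$, which proves (a). ∎

### A.2. Other proofs

*Proof of Corollary 1.* The stated conditions say that each $M_i$ is a multiple of the identity. They are necessary by Steps 1 and 2, and sufficient by (4). They give $M_i=(\ell_i/d)I$ with $\ell_i>0$, which forces $A_i$ to have rank $d$.

Conversely, suppose that every $A_i=U_i\Sigma_i$ has rank $d$. Its columns are then orthogonal and nonzero. Taking $V_i=I$ and $\sigma_{ij}=\tau/\|c_{ij}\|$, with $\tau>0$ chosen to satisfy (3), meets the conditions. ∎

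*Proof of Corollary 2.* The objective is now the sum of all $Nd$ shares, so Step 1 applies to any two of them, even from different samples. Step 2 is unchanged and gives (b).

At a local minimizer, the block diagonal matrix $M=\operatorname{diag}(M_1,\dots,M_N)$ is therefore a multiple of the identity. It attains equality in the AM–GM bound

$$\sum_i\ell_i=\operatorname{tr}M\ge Nd\,(\det M)^{1/(Nd)}.$$

Since $\det M=K\prod_i\det(A_i^\top A_i)$ is constant on the feasible set, (a) follows. ∎
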